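# Sharp inertia conditions for an algorithm approximating minimum-norm zeros of maximal monotone maps

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much inertia can be used in the resolvent-free algorithm of Chidume, Adamu and Nnakwe. Let $\lambda_n$, $\theta_n$, $\beta_n$ be its step sizes, regularization parameters and inertial parameters, assumed to vary regularly (powers of $n$, for example). In an infinite-dimensional $L_p$ space with $1<p<\infty$, $p\ne2$ and conjugate exponent $q$, the algorithm converges strongly to the minimum-norm zero of every everywhere defined maximal monotone map with linear growth and a zero if and only if
$$\sum\lambda_n\theta_n=\infty,\qquad \lambda_n^{\min\{1,q-1\}}=o(\theta_n),\qquad \beta_n^{\min\{1,p-1\}}=o(\theta_n).$$
For $p=2$ the last condition disappears. Among uniformly convex and uniformly smooth spaces, only Hilbert spaces tolerate constant inertia. In any other such space, and for any constant inertia in $(0,1)$, the iterates can converge to a non-solution after an asymptotically negligible change of the step sizes. We also weaken the known sufficient conditions in all these spaces. A truncation that acts only finitely often removes the growth assumption, and extrapolation in the dual space permits any inertia bounded away from $1$.

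**MSC:** 47H05; 47J25; 46C15

**Keywords:** Monotone maps; Inertial algorithm; Iterative regularization; Minimum-norm zero; Strong convergence

## 1 Introduction

Let $E$ be a real Banach space. A map $A:E\rightrightarrows E^*$ is *monotone* if $\langle x-y,\mu-v\rangle\ge0$ whenever $\mu\in Ax$ and $v\in Ay$. It is *maximal monotone* if it also has no proper monotone extension. Convex minimization problems and Hammerstein equations are special cases of the problem
$$\text{find } z\in E \text{ with } 0\in Az. \tag{1.1}$$

The proximal point algorithm for (1.1) needs a resolvent at every step. Bruck [6] and Bakushinskii and Polyak [4] avoided resolvents in Hilbert spaces by combining explicit steps with a vanishing Tikhonov term; see [2] for Banach spaces. Inertial extrapolation goes back to Polyak [16] and, for monotone inclusions, to Alvarez and Attouch [3]. Chidume, Adamu and Nnakwe [8] joined the two devices in the algorithm
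$$\begin{cases}w_n=z_n+\beta_n(z_n-z_{n-1}),\\ z_{n+1}=J^{-1}(Jw_n-\lambda_n\mu_n-\lambda_n\theta_nJw_n),\quad \mu_n\in Aw_n,\ n\ge1.\end{cases} \tag{1.2}$$
Here $J$ is the normalized duality map. Write $\omega$ for its modulus of continuity and $\delta_E$ for the modulus of convexity of $E$.

**Theorem 1.1** (Chidume et al. [8, Theorem 3.2]) *Let $E$ be uniformly convex and uniformly smooth, and let $A$ be maximal monotone with $D(A)=E$ and $A^{-1}(0)\neq\emptyset$. Let $\lambda_n,\theta_n,\beta_n\in(0,1)$ and $\theta_n\downarrow0$. Suppose that, for suitable constants $K,\gamma_0>0$,*
$$\sum\lambda_n\theta_n=\infty,\qquad \delta_E^{-1}(K\lambda_n)\le\gamma_0\theta_n^2,\qquad \omega(K\beta_n)\le\gamma_0\lambda_n^4\theta_n, \tag{1.3}$$
*and that six further conditions hold, four of which restrict the variation of $\theta_n$. Then $\{z_n\}$ converges strongly to a zero of $A$.*

The limit found in [8] is that of the Tikhonov path, which is the zero of minimum norm. The constant $\gamma_0$ is defined there through a bound for $A$ on a ball. That bound must be regarded as a hypothesis: the maximal monotone map $x\mapsto(x_k^{2k-1})_k$ is defined on all of $\ell_2$ but is unbounded on the ball of radius $2$.

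The last condition in (1.3) leaves very little inertia. In all the prototypes of [8], $\beta_n=o(n^{-2})$. Later work includes an inertial method for Hammerstein inclusions with bounded maps in Hilbert spaces [5], and Halpern-type inertial splitting methods in 2-uniformly convex spaces [1, 14]. Recently, Qu, Staudigl and Peypouquet [17] obtained minimum-norm convergence with inertia below $1/3$ in Hilbert spaces, using resolvents and a Lipschitz forward map. We know of no earlier necessary condition on the inertia in (1.2).

This paper contains three main results, all in uniformly convex and uniformly smooth spaces.

1. Theorem 3.3 removes the six further conditions of Theorem 1.1 and weakens the last two in (1.3). In $L_p$, with $\lambda_{n+1}/\lambda_n\to1$, the inertia condition becomes $\omega(\beta_n)=o(\theta_n)$, so the factor $\lambda_n^4$ is gone. Maps of linear growth need no smallness constant, and arbitrary maps are handled by a truncation.
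2. Theorem 3.5 shows that, for regular parameters in infinite-dimensional $L_p$ with $p\ne2$, these conditions are also necessary for convergence to the minimum-norm zero. It gives the exact conditions for $p=2$ as well.
3. Theorem 3.7 shows that a constant inertia $\beta\in(0,1)$ is compatible with all our step sizes satisfying $\lambda_{n+1}/\lambda_n\to1$ if and only if $E$ is a Hilbert space.

Several tools are borrowed. Identifying weak limits of averages by monotonicity is due to Bruck [7]. That slow variation of the Tikhonov parameter is dispensable was shown for Hilbert space flows in [9]. Truncation is a form of the familiar normalization of subgradients. Momentum in the dual space is known (see, e.g., [10]), and our auxiliary sequence for it is standard in heavy ball analysis [11]. The step size counterexamples adapt the usual rotation example and the maximum function of Nemirovski and Yudin [15]. The main new ingredients are Lemma 2.3, Lemma 3.6, and the oscillating trajectories in Theorems 3.5 and 3.7.

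## 2 Preliminaries

Throughout, $E\neq\{0\}$ is a uniformly convex and uniformly smooth real Banach space. The map $J$ is the gradient of $\frac12\|\cdot\|^2$. It is an odd, homogeneous, norm-preserving bijection onto $E^*$, and $J$, $J^{-1}$ are uniformly continuous on bounded sets [2]. Put
$$\omega(t)=\sup\{\|Jx-Jy\|:\|x\|,\|y\|\le1,\ \|x-y\|\le t\},$$
and define $\omega_*$ in the same way for $J^{-1}$. Both functions are nondecreasing and subadditive, tend to $0$ at $0$, and are at least $t$ for $t\le1$. By homogeneity, for $\|x\|,\|y\|\le L$,
$$\|x-y\|\le Lt\Rightarrow\|Jx-Jy\|\le L\omega(t),\qquad \|Jx-Jy\|\le Lt\Rightarrow\|x-y\|\le L\omega_*(t). \tag{2.1}$$

Alber's functional $\phi(y,x)=\|y\|^2-2\langle y,Jx\rangle+\|x\|^2$ lies between $(\|x\|-\|y\|)^2$ and $(\|x\|+\|y\|)^2$. Expanding the definition gives
$$\phi(y,x')+\phi(x',x)=\phi(y,x)+2\langle x'-y,Jx'-Jx\rangle, \tag{2.2}$$
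$$2\langle x-y,Jx\rangle=\phi(y,x)+\|x\|^2-\|y\|^2\ge\phi(y,x)+2\langle x-y,Jy\rangle. \tag{2.3}$$

From now on, $A$ is maximal monotone with $D(A)=E$ and $A^{-1}(0)\ne\emptyset$. The closed convex set $A^{-1}(0)$ has a unique element $z^*$ of minimum norm, and
$$\langle z-z^*,Jz^*\rangle\ge0\quad\text{for all } z\in A^{-1}(0). \tag{2.4}$$
We say that $A$ has *linear growth* if $\|v\|/(1+\|x\|)$ is bounded over all pairs with $v\in Ax$. Subdifferentials of continuous convex functions are maximal monotone, and so are everywhere defined hemicontinuous monotone maps [2].

**Lemma 2.1** (Kamimura and Takahashi [13]) *If $\phi(y,x_n)\to0$, then $x_n\to y$ in norm.*

**Lemma 2.2** (Rockafellar [18]) *A maximal monotone map with domain $E$ is bounded on some neighborhood of each point.*

For $1<p<\infty$, put
$$q=\frac p{p-1},\qquad s=\min\{1,p-1\},\qquad s_*=\min\{1,q-1\},\qquad j(t)=|t|^{p-2}t.$$
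In $L_p$, over any measure, $Jx=\|x\|^{2-p}j(x)$. Moreover $\omega(t)\le Ct^s$ and $\omega_*(t)\le Ct^{s_*}$ (see [2]).

The next lemma compares the effect of an extrapolation in the dual space with the preceding *dual* displacement.

**Lemma 2.3** *There is a constant $C_p$ such that, for all $x,y\in L_p$ and $\beta\in[0,1]$,*
$$\|J(x+\beta(x-y))-Jx\|\le C_p\,\beta^s\,\|Jx-Jy\|.$$

*Proof* Put $w=x+\beta(x-y)$. We may assume $x\neq y$ and $\beta>0$. The symbol $\asymp$ denotes equivalence up to constants depending on $p$.

Suppose first that $\|x\|\le\|y\|/2$, and normalize $\|y\|=1$. Then $\|Jx-Jy\|\ge1/2$, while (2.1) gives $\|Jw-Jx\|\le2\omega(\beta)\le 2C\beta^s$.

Otherwise normalize $\|x\|=1$, so that $\|y\|\le2$, $\|w\|\le4$ and $Jx=j(x)$. For $\|u\|=t\le4$ we have
$$\|Ju-j(u)\|_q=|t-t^{p-1}|,\quad |t-1|\le\|Ju-Jx\|_q,\quad |t^{p-1}-1|\le\|j(u)-j(x)\|_q.$$
Since $|t-1|\asymp|t^{p-1}-1|$ on $[0,4]$, it follows that $\|Ju-Jx\|_q\asymp\|j(u)-j(x)\|_q$.

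For real $a$ and $d\ne0$, we have the elementary estimate $|j(a+d)-j(a)|\asymp|d|(|a|+|d|)^{p-2}$. Also $\beta(|a|+|d|)\le|a|+\beta|d|\le|a|+|d|$. Hence
$$|j(a+\beta d)-j(a)|\le C\beta^s|j(a-d)-j(a)|.$$
Apply this pointwise with $a=x$ and $d=x-y$, and take $L_q$ norms. □

## 3 Main results

A *run* is a sequence generated from arbitrary $z_0,z_1\in E$ with arbitrary choices $\mu_n\in Aw_n$. Besides (1.2), we consider its *dual form*, in which the first line is replaced by
$$w_n=J^{-1}\big(Jz_n+\beta_n(Jz_n-Jz_{n-1})\big).$$
The two forms coincide in a Hilbert space.

Let $\lambda_n,\theta_n\in(0,1)$ and $0\le\beta_n\le\bar\beta<1$. In Lemmas 3.1 and 3.2 and Theorem 3.3 we assume

- **(C1)** $\theta_n$ is nonincreasing, $\theta_n\to0$ and $\sum\lambda_n\theta_n=\infty$;
- **(C2)** $\omega_*(\lambda_n)=o(\theta_n)$;

together with one of the following alternatives.

- **(G)** Algorithm (1.2) is used, and $\omega(\beta_n\nu_n)=o(\lambda_n\theta_n)$, where $\nu_1=1$ and $\nu_{n+1}=\beta_n\nu_n+\omega_*(\lambda_n)$.
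- **(L)** Algorithm (1.2) is used, $E=L_p$, $\lambda_{n+1}/\lambda_n\to1$ and $\beta_n^s=o(\theta_n)$.
- **(D)** The dual form is used, and $\lambda_{n+1}/\lambda_n\to1$.

In every $E$, a prototype for (C1) and (C2) is $\lambda_n=(n+1)^{-1/2}$, $\theta_n=\frac12\omega_*(\lambda_n)^{1/2}$.

One sequence will control all the errors. Put $\tau_1=1$, and let $\tau_{n+1}=C_p\beta_n^s\tau_n+\lambda_n$ in case (L) and $\tau_{n+1}=\beta_n\tau_n+\lambda_n$ in case (D). In both cases $\tau_n=O(\lambda_n)$, because the coefficient of $\tau_n$ has upper limit less than $1$ and $\lambda_{n+1}/\lambda_n\to1$. Let
$$c_n=1+\beta_{n+1}+\beta_{n+1}\beta_{n+2}+\cdots\in[1,(1-\bar\beta)^{-1}],$$
and define
$$\varepsilon_n=\begin{cases}\omega_*(\lambda_n)/\theta_n+\omega(\beta_n\nu_n)/(\lambda_n\theta_n)&\text{in case (G)},\\ \omega_*(\lambda_n)/\theta_n+C_p\beta_n^s\tau_n/(\lambda_n\theta_n)&\text{in case (L)},\\ \omega_*(c_n\tau_{n+1})/\theta_n+c_n\tau_{n+1}&\text{in case (D)}.\end{cases}$$
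Then $\lambda_n\le\varepsilon_n\to0$.

Let $1\le\kappa_1\le\kappa_2\le\cdots$ satisfy $\kappa_n^2\varepsilon_n\to0$. The *truncated algorithm* replaces $\mu_n$ by
$$\hat\mu_n=t_n\mu_n,\qquad t_n=\min\{1,\ \kappa_n(1+\|w_n\|)/\|\mu_n\|\},$$
where $t_n=1$ if $\mu_n=0$. Constant sequences $\kappa_n$ are allowed. So is $\kappa_n=\max\{1,(\sup_{k\ge n}\varepsilon_k)^{-1/4}\}$, which tends to infinity and does not depend on $A$.

For a truncated run, put $u_n=z_n$ and $\ell_n=\lambda_n$ in cases (G) and (L). In case (D), put
$$Ju_n=Jz_{n-1}+c_{n-1}(Jz_n-Jz_{n-1}),\qquad \ell_n=c_n\lambda_n.$$
Finally, let $a_n=\ell_n\theta_n$ and, for $n\ge0$,
$$R_n=\max\{1,\|z^*\|,\|z_0\|,\|u_1\|,\dots,\|u_{n+1}\|\}.$$

**Lemma 3.1** *Every truncated run satisfies $\|w_n\|\le3R_n$, $\|\hat\mu_n\|\le4\kappa_nR_n$ and*
$$Ju_{n+1}=Ju_n-\ell_n\hat\mu_n-a_nJu_{n+1}+r_n,$$
*where*
$$\|r_n\|\le7\kappa_nR_n\varepsilon_na_n,\qquad \|u_{n+1}-w_n\|\le7\kappa_nR_n\varepsilon_n\theta_n. \tag{3.1}$$

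*Proof* Fix $n$, and put $L=7\kappa_nR_n$ and $g_k=\hat\mu_k+\theta_kJw_k$. We have $\|z_k\|\le R_n$ for $k\le n+1$. In case (D) this holds because $Jz_k$ is a convex combination of $Jz_{k-1}$ and $Ju_k$. Thus, for $k\le n$,
$$\|w_k\|\le3R_n,\qquad \|\hat\mu_k\|\le4\kappa_nR_n,\qquad \|Jz_{k+1}-Jw_k\|=\lambda_k\|g_k\|\le L\lambda_k. \tag{3.2}$$

In cases (G) and (L), (2.1) gives $\|z_{k+1}-w_k\|\le L\omega_*(\lambda_k)$, which proves the second estimate in (3.1). Also
$$r_n=(Jw_n-Jz_n)+a_n(Jz_{n+1}-Jw_n).$$
In case (G), induction gives $\|z_k-z_{k-1}\|\le L\nu_k$ for $k\le n$, so $\|Jw_n-Jz_n\|\le L\omega(\beta_n\nu_n)$. In case (L), Lemma 2.3 and induction give $\|Jz_k-Jz_{k-1}\|\le L\tau_k$, so $\|Jw_n-Jz_n\|\le LC_p\beta_n^s\tau_n$. The first estimate follows because $\lambda_n\le\omega_*(\lambda_n)/\theta_n$.

In case (D), the identity $c_{n-1}=1+\beta_nc_n$ gives $Ju_{n+1}=Ju_n-\ell_ng_n$. Hence $r_n=a_n(Ju_{n+1}-Jw_n)$. By induction, $\|Jz_{n+1}-Jz_n\|\le L\tau_{n+1}$. Therefore
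$$\|Ju_{n+1}-Jw_n\|=\|(c_n-1)(Jz_{n+1}-Jz_n)-\lambda_ng_n\|\le Lc_n\tau_{n+1}.$$
Both estimates follow from this and (2.1). □

**Lemma 3.2** *Every truncated run is bounded. More precisely, if $\kappa_n^2\varepsilon_n\le1/336$ for all $n\ge N$, then $\sup_nR_n\le3R_{N-1}$.*

*Proof* By (2.2) and Lemma 3.1, for every $y\in E$,
$$\phi(y,u_{n+1})\le\phi(y,u_n)-2\langle u_{n+1}-y,\ \ell_n\hat\mu_n+a_nJu_{n+1}-r_n\rangle. \tag{3.3}$$
Take $y=z^*$ and write $\phi_n=\phi(z^*,u_n)$. Monotonicity gives $\langle w_n-z^*,\hat\mu_n\rangle\ge0$. Using (2.3) and (3.1), we obtain
$$(1+a_n)\phi_{n+1}\le\phi_n+a_n\big(\|z^*\|^2+84\kappa_n^2\varepsilon_nR_n^2\big).$$

Put $B=R_{N-1}$, so that $\phi_N\le4B^2$. Suppose that $n+1>N$ is the first later index with $\phi_{n+1}>4B^2$. Then $\phi_n<\phi_{n+1}$ and $R_n\le B+\sqrt{\phi_{n+1}}$. Hence
$$\phi_{n+1}\le B^2+\tfrac14R_n^2\le\tfrac32B^2+\tfrac12\phi_{n+1},$$
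which is a contradiction. So $\phi_n\le4B^2$ and $\|u_n\|\le3B$ for all $n\ge N$. □

**Theorem 3.3** *Let $E$ be uniformly convex and uniformly smooth. Let $A$ be maximal monotone with $D(A)=E$ and minimum-norm zero $z^*$. Assume (C1), (C2) and one of (G), (L), (D).*

*(a) An untruncated run converges strongly to $z^*$ if and only if $\sup_n\|\mu_n\|/(1+\|w_n\|)<\infty$. In particular, every run does so if $A$ has linear growth.*

*(b) An untruncated run converges strongly to $z^*$ if $A$ is bounded by some $\kappa\ge1$ on the ball $\|x\|\le9R_0$ and $\sup_n\varepsilon_n\le1/(336\kappa^2)$.*

*(c) If $\kappa_n\to\infty$, then every truncated run converges strongly to $z^*$, with no further assumption on $A$. Moreover, $\hat\mu_n=\mu_n$ for all large $n$.*

*Proof* Consider a truncated run in which either $t_n\equiv1$ or $\kappa_n\to\infty$. It is bounded by Lemma 3.2. We show that it converges to $z^*$.

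Fix $y\in E$ and $v\in Ay$. We claim that $\langle w_n-y,\hat\mu_n-v\rangle\ge0$ for large $n$. When $t_n=1$, this is monotonicity. For the other indices, use Lemma 2.2 to choose $\rho,m>0$ such that $A$ is bounded by $m$ on the closed ball of radius $\rho$ about $y$. Testing monotonicity against the points of that ball gives
$$\langle w_n-y,\mu_n\rangle\ge\rho\|\mu_n\|-m(\|w_n-y\|+\rho).$$
If $t_n<1$, multiplication by $t_n$ yields $\langle w_n-y,\hat\mu_n\rangle\ge\rho\kappa_n-O(1)$. This proves the claim.

By the claim, (3.1), (3.3) and $\kappa_n^2\varepsilon_n\to0$, the bounded sequence $\phi_n=\phi(y,u_n)$ satisfies
$$\phi_{n+1}\le\phi_n-2\ell_n\langle u_{n+1}-y,v\rangle-2a_n\langle u_{n+1}-y,Ju_{n+1}\rangle+o(a_n). \tag{3.4}$$
Put $P_n=\prod_{k<n}(1+a_k)$. Then $P_n\to\infty$ and $P_{n+1}-P_n=a_nP_n$. Define the averages
$$\bar u_N=\frac1{P_{N+1}-1}\sum_{n=1}^Na_nP_nu_{n+1}.$$
Since $\theta_n$ is nonincreasing and tends to $0$, summation by parts gives
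$$\sum_{n=1}^N\theta_nP_n(\phi_n-\phi_{n+1})\le\theta_1\phi_1+\sum_{n=1}^{N-1}\theta_na_nP_n\phi_{n+1}=o(P_{N+1}).$$
Multiplying (3.4) by $\theta_nP_n$ and summing, we therefore get $\limsup_N\langle\bar u_N-y,v\rangle\le0$. This holds for every $(y,v)$ in the graph of $A$. By maximality, every weak cluster point of $\{\bar u_N\}$ is a zero of $A$. Reflexivity and (2.4) now give
$$\liminf_N\langle\bar u_N-z^*,Jz^*\rangle\ge0. \tag{3.5}$$

Next take $(y,v)=(z^*,0)$. By (3.4) and (2.3),
$$(1+a_n)\phi_{n+1}\le\phi_n-2a_n\langle u_{n+1}-z^*,Jz^*\rangle+o(a_n).$$
Multiplying by $P_n$ and summing gives
$$P_{N+1}\phi_{N+1}\le-2(P_{N+1}-1)\langle\bar u_N-z^*,Jz^*\rangle+o(P_{N+1}).$$
By (3.5) and Lemma 2.1, $u_n\to z^*$. Then $w_n\to z^*$ by (3.1), and $z_n\to z^*$ by (3.2).

By Lemma 2.2, $\{\mu_n\}$ is bounded along any convergent run. This completes (c) and proves necessity in (a). For sufficiency in (a), regard the run as a truncated run with a large constant $\kappa_n$ and $t_n\equiv1$.

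For (b), suppose that $m$ is the first index with $\|\mu_m\|>\kappa(1+\|w_m\|)$. Continue from that step with the truncated algorithm, using $\kappa_n\equiv\kappa$. Lemmas 3.1 and 3.2, with $N=1$, give $\|w_m\|\le9R_0$, a contradiction. So (a) applies. □

*Remark 1* By [8, Lemma 2.5], $\omega_*(t)\le2\delta_E^{-1}(Ct)$ for small $t$. Since $\{\nu_n\}$ is bounded and the moduli are subadditive, (1.3) implies (C2) and (G), with $\varepsilon_n=O(\gamma_0(\theta_n+\lambda_n^3))$. Thus part (b) contains Theorem 1.1 for maps bounded on bounded sets, up to the value of the smallness constant.

We turn to necessity. Write $\alpha_n=\lambda_n\theta_n$. The following lemma allows counterexamples to be constructed from a late index.

**Lemma 3.4** *Let $\beta_n>0$ for all $n$. Suppose that $A=\partial f$, with $f$ convex, Lipschitz and weakly sequentially continuous, or that $\dim E<\infty$ and $A$ is affine with skew linear part. Then every sequence satisfying (1.2) for $n\ge N$ is the tail of a run.*

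*Proof* Given $z_n$ and $z_{n+1}$, it suffices to solve $(1-\alpha_n)Jw-\lambda_n\mu=Jz_{n+1}$ with $\mu\in Aw$. We then set $z_{n-1}=z_n-(w-z_n)/\beta_n$ and repeat.

In the affine case, $(1-\alpha_n)J-\lambda_nA$ is continuous, monotone and coercive, hence onto. In the other case, let $w$ minimize the coercive, weakly sequentially lower semicontinuous function
$$x\mapsto\tfrac12(1-\alpha_n)\|x\|^2-\lambda_nf(x)-\langle x,Jz_{n+1}\rangle,$$
and take $\mu\in\partial f(w)$. Replacing $f(x)$ by $f(w)+\langle x-w,\mu\rangle$ gives a differentiable majorant that is also minimized at $w$. Its gradient vanishes there, which is the required equation. □

Call the parameters *admissible* for $E$ if, for every $A$ of linear growth, every run of (1.2) converges strongly to $z^*$. Call $\lambda_n,\theta_n,\beta_n\in(0,1)$ *regular* if
$$\lambda_n\to0,\quad \theta_n\downarrow0,\quad \beta_n\to\beta\in[0,1),\quad \lambda_{n+1}/\lambda_n\to1,\quad \beta_{n+1}/\beta_n\to1,$$
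and both $\lambda_n^{s_*}/\theta_n$ and $\beta_n^s/\theta_n$ have limits in $[0,\infty]$.

**Theorem 3.5** *Let $E$ be an infinite-dimensional $L_p$ space, $1<p<\infty$, and let the parameters be regular. If $p\ne2$, they are admissible if and only if*
$$\sum\lambda_n\theta_n=\infty,\qquad \lambda_n^{s_*}=o(\theta_n),\qquad \beta_n^s=o(\theta_n). \tag{3.6}$$
*If $p=2$, they are admissible if and only if the first two conditions hold.*

*Proof* Sufficiency is Theorem 3.3(a), in case (L) for $p\ne2$ and in case (D) for $p=2$.

For necessity, it is enough to give examples in $\ell_p$ or in the plane $\ell_p^2$. Indeed, choose disjointly supported unit vectors $f_k\in E$, and put $Tx=\sum x_kf_k$ and $\Pi u=(\langle u,Jf_k\rangle)_k$. Then $T$ is an isometry, $\|\Pi\|=1$, $\Pi T=I$ and $JT=\Pi^*J$. Each example $A$ below is a subdifferential or an affine monotone map, and $\Pi^*A\Pi$ is of the same kind. The map $T$ carries runs to runs, and the minimum-norm zero to the minimum-norm zero.

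**Step 1: the series must diverge.** Suppose $\sum\alpha_n<\infty$ and take $A=0$. Choose $N$ with $\sum_{n\ge N}\alpha_n\le(1-\bar\beta)/4$, and let $z_{N-1}=z_N$ be a unit vector. We have
$$z_{n+1}-z_n=\beta_n(z_n-z_{n-1})-\alpha_nw_n.$$
Induction gives $\|w_n\|\le2$ and $\sum_{k=N}^n\|z_{k+1}-z_k\|\le1/2$. So $z_n\not\to0=z^*$, and Lemma 3.4 applies. From now on, assume $\sum\alpha_n=\infty$.

**Step 2: the step size condition for $p\le2$.** If it fails, regularity gives $\theta_n=O(\lambda_n)$. In $\ell_p^2$, let
$$z^*=(1,1),\qquad S(x_1,x_2)=(-x_2,x_1),\qquad Ax=MS(x-z^*),\qquad V=\phi(z^*,\cdot).$$
Near $z^*$, the map $J$ is smooth with positive definite derivative, and $D^2V(z^*)=2DJ(z^*)$. So there is a closed ball $B$ about $z^*$ on which $V$ is convex and $\phi(x,x')\ge c\|Jx-Jx'\|^2$, with $c>0$. Choose $\rho>0$ with $\{V\le2\rho\}\subset\operatorname{int}B$. By (2.2) and skewness,
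$$V(z_{n+1})=V(w_n)+\phi(w_n,z_{n+1})-2\alpha_n\langle w_n-z^*,Jw_n\rangle.$$
Since $\alpha_n=O(\lambda_n^2)$, we can fix $M$ so large that
$$w_n,z_{n+1}\in B\ \text{ and }\ V(w_n)\ge\rho/2\quad\Longrightarrow\quad V(z_{n+1})\ge V(w_n). \tag{3.7}$$

Take a small $\eta\in(0,1)$ with $\bar\beta(1+\eta)<1$. Choose $\epsilon>0$ such that $t=\bar\beta\eta+2\epsilon$ satisfies $t(1+\eta)\le\eta$. By linear growth and (2.1), there is $N$ such that $\|z_{n+1}-w_n\|\le\epsilon(1+\|w_n\|)$ for $n\ge N$, whatever $w_n$ is. Start from $z_{N-1}=z_N$ with $V(z_N)=2\rho$. Then
$$\|z_n-z_{n-1}\|\le\eta(1+\|z_n\|)\qquad(n\ge N).$$
Indeed, this bound at $n$ gives $\|z_{n+1}-z_n\|\le t(1+\|z_n\|)\le\frac t{1-t}(1+\|z_{n+1}\|)$.

Suppose that $m>N$ is the first index with $V(z_m)<\rho$, and let $k<m$ be the last index with $V(z_k)\ge2\rho$. Put $d_n=V(z_{n-1})-V(z_n)$. Then $d_{k+1}=O(\eta)$. For $k<n<m$, the points $z_{n-1},w_n,z_{n+1}$ lie within $O(\eta)$ of $z_n\in\{\rho\le V\le2\rho\}$. For small $\eta$, (3.7) and convexity therefore give
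$$V(z_{n+1})\ge V(w_n)\ge V(z_n)-\beta_nd_n,$$
that is, $d_{n+1}\le\beta_nd_n$. Hence
$$\rho<\sum_{n=k+1}^md_n\le\frac{d_{k+1}}{1-\bar\beta}=O(\eta).$$
This is impossible for small $\eta$. So $z_n\not\to z^*$, and Lemma 3.4 applies.

**Step 3: the step size condition for $p>2$.** If it fails, then $\theta_n=O(\lambda_n^{q-1})$. Choose $M$ with $M^q\lambda_n^q\ge2q\alpha_n$. On $\ell_p$, let $A=\partial f$, where $f(x)=M\sup_k(-x_k)$. Then $f\ge0$ and $z^*=0$. Moreover, $-Me_n^*\in\partial f(x)$ whenever $x\ge0$ and $x_n=0$.

Fix $\varrho\in(\bar\beta,1)$ and put $\varrho'=1-\bar\beta(1-\varrho)/\varrho$, so that $\varrho'>\varrho$. Choose $N$ with $(1-\alpha_n)\varrho'\ge\varrho$ for $n\ge N$. Take $z_0=z_1=0$, $\mu_n=0$ for $n<N$, and $\mu_n=-Me_n^*$ for $n\ge N$. Then $z_n$ and $w_n$ are supported on coordinates less than $n$.

To see that this is a run, we check by induction that $z_n\ge\varrho z_{n-1}\ge0$ coordinatewise. This inequality implies $w_n\ge\varrho'z_n\ge0$, so $\mu_n\in Aw_n$. Since $J^{-1}\xi=\|\xi\|^{2-q}|\xi|^{q-2}\xi$ and $q<2$, we also get $z_{n+1}\ge(1-\alpha_n)w_n\ge\varrho z_n$.

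For $n\ge N$ we have
$$\|z_{n+1}\|^q=(1-\alpha_n)^q\|w_n\|^q+M^q\lambda_n^q.$$
Suppose $z_n\to0$. Then eventually both norms are at most $1$ and $\|z_{n+1}\|^q-\|w_n\|^q\ge q\alpha_n$. Hence $\|z_{n+1}\|\ge\|w_n\|+\alpha_n$. With $d_n=\|z_{n-1}\|-\|z_n\|$, this gives $d_{n+1}\le\beta_nd_n-\alpha_n$. The positive parts $d_n^+$ are therefore summable, and $\alpha_n\le d_n^+-d_{n+1}$ yields $\sum\alpha_n<\infty$. This is a contradiction.

**Step 4: the inertia condition for $p\ne2$.** Assume that the first two conditions in (3.6) hold and the third fails. Then
$$\theta_n=O(\beta_n^s),\qquad \lambda_n^{s_*}=o(\beta_n^s).$$
We construct in $\ell_p^2$ a sequence converging to $\bar x=(0,1)$, and then a convex function that generates it.

Let $\sigma=1$ if $p<2$ and $\sigma=-1$ if $p>2$. Put $\Lambda_n=M\lambda_n$, with $M$ to be chosen, and put $b_n=\beta_n/(1+\beta_n)$ and $b=\beta/(1+\beta)$. Since $(q-1)p=q$, the formula for $J$ gives, uniformly for bounded $(x,y)$ as $\Lambda\downarrow0$,
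$$J\big(\bar x+\sigma(\Lambda^{q-1}x,\Lambda y)\big)=(0,1)+\sigma\Lambda\big[(j(x),y)+O(\Lambda^{s_*})\big]. \tag{3.8}$$

*The trajectory.* For large odd $n$ we seek
$$z_n=\bar x+h_n,\qquad z_{n+1}=\bar x+b_{n+1}h_n,\qquad h_n=\sigma(\Lambda_n^{q-1}x_n,\ \Lambda_ny_n).$$
Then $w_{n+1}=\bar x$ and $w_n=\bar x+\sigma(\Lambda_n^{q-1}X_n,\Lambda_nY_n)$, where
$$X_n=(1+\beta_n)x_n-\beta_nb_{n-1}\Big(\frac{\lambda_{n-2}}{\lambda_n}\Big)^{q-1}x_{n-2},\qquad Y_n=(1+\beta_n)y_n-\beta_nb_{n-1}\frac{\lambda_{n-2}}{\lambda_n}y_{n-2}.$$
We require $\mu_n=\sigma M(1,1)$ for odd $n$. By (3.8), the equation $(1-\alpha_n)Jw_n-Jz_{n+1}=\lambda_n\mu_n$ takes the form
$$j(X_n)-j(b_{n+1}x_n)=1+O(\lambda_n^{s_*}),\qquad Y_n-b_{n+1}y_n=1+\frac{\sigma\theta_n}M+O(\lambda_n^{s_*}). \tag{3.9}$$
The remainders are continuous in the unknowns, and the bounds on them are uniform on bounded sets for fixed $M$.

Write $(x,y)$ for $(x_n,y_n)$ and $(x',y')$ for $(x_{n-2},y_{n-2})$. As $n\to\infty$, the left sides of (3.9) converge uniformly on bounded sets to
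$$F_1=j\big((1+\beta)x-\beta bx'\big)-j(bx),\qquad F_2=(1+\beta-b)y-\beta by'.$$
These are nonincreasing in $x'$ and $y'$. Since $\beta-\beta b=b$, at $(x',y')=(x,y)$ they equal $Gj(x)$ and $y$, where
$$G=(1+b)^{p-1}-b^{p-1}>0.$$
Define $x^*>0$ by $j(x^*)=1/G$. If $\beta>0$, strict subadditivity or superadditivity of $t^{p-1}$ gives $\sigma(j(x^*)-1)>0$.

Let $Q=[x^*-\eta,x^*+\eta]\times[1-\eta,1+\eta]$. Take $\eta$ so small that $x$, $y$, $(1+\beta)x-\beta bx'$ and $(1+\beta)y-\beta by'$ are positive for all $(x,y),(x',y')\in Q$. If $\beta>0$, require also that $\sigma(j(x)-y)>0$ on $Q$.

For every $(x',y')\in Q$, the function $F_1-1$ is negative on the left side of $Q$ and positive on the right side. Likewise, $F_2-1$ is negative on the bottom and positive on the top. By the Poincaré–Miranda theorem, (3.9) has a solution $(x_n,y_n)\in Q$ for all large odd $n$ and any $(x_{n-2},y_{n-2})\in Q$. This defines the trajectory recursively, and $z_n\to\bar x$.

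*The bias.* We claim that there is $c>0$, independent of $M$, such that
$$\sigma\big(j(x_n)-y_n\big)\ge c\beta_n^s-\theta_n/M\quad\text{for all large odd } n. \tag{3.10}$$
If $\beta>0$, this follows from the choice of $Q$. If $\beta=0$, then $b_{n\pm1}=\beta_n(1+o(1))$, and (3.9) gives
$$j(x_n)\big[1+(p-1)\beta_n-\beta_n^{p-1}+o(\beta_n^s)\big]=1+o(\beta_n^s),\qquad y_n=1+\frac{\sigma\theta_n}M+o(\beta_n^s).$$
The bracket equals $1-\sigma k\beta_n^s+o(\beta_n^s)$, where $k=\max\{1,p-1\}$. So $j(x_n)=1+\sigma k\beta_n^s+o(\beta_n^s)$, and (3.10) holds with $c=1/2$.

*The function.* At the even indices $n-1$, define $\mu_{n-1}$ so that the second equation of (1.2) holds:
$$\lambda_{n-1}\mu_{n-1}=(1-\alpha_{n-1})J\bar x-Jz_n=-(0,\alpha_{n-1})-\sigma\Lambda_n\big[(j(x_n),y_n)+O(\lambda_n^{s_*})\big].$$
These vectors are bounded, and both coordinates of $\sigma\mu_{n-1}$ are eventually negative. Put $d=(1,-1)$. By (3.10), regularity and $\theta_n=O(\beta_n^s)$,
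$$\lambda_{n-1}\langle d,\mu_{n-1}\rangle\le\lambda_n\beta_n^s\big(C-cM+o(1)\big),$$
with $C$ independent of $M$. Fix $M>C/c$. Then $\langle d,\mu_n\rangle\le0$ for all large $n$ of either parity.

For sufficiently large $N$, define the Lipschitz convex function
$$f(x)=\max\Big\{0,\ \sup_{n\ge N}\langle x-\bar x,\mu_n\rangle\Big\}.$$
For even $n\ge N$ we have $w_n=\bar x$, so $\mu_n\in\partial f(w_n)$. For odd $n\ge N$, both coordinates of $\sigma(w_n-\bar x)$ are positive. At $w_n$, the terms of even index are therefore negative, while those of odd index are equal and positive. Again $\mu_n\in\partial f(w_n)$.

By Lemma 3.4, there is a run for $A=\partial f$ converging to $\bar x$. But $f$ vanishes at $\bar x+d/2=(\frac12,\frac12)$, whose norm is $2^{1/p-1}<1=\|\bar x\|$. So $\bar x\ne z^*$. □

To treat constant inertia in general spaces, we need a characterization of Euclidean planes. Its proof gains smoothness by integration, a standard device for functional equations [12].

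**Lemma 3.6** *Let $Y$ be a smooth two-dimensional normed space with duality map $J$, and let $k>1$, $\delta>0$. Suppose that*
$$J(kv+a)+J(v-a)\quad\text{and}\quad J(kv-a)+J(v+a) \tag{3.11}$$
*are linearly dependent whenever $\|a\|<\delta\|v\|$. Then $Y$ is Euclidean.*

*Proof* Put $h=\frac12\|\cdot\|^2$, which is of class $C^1$. We first show that $h$ is $C^\infty$ away from $0$. Set
$$x=v+a,\quad y=v-a,\quad P=\tfrac{k+1}2x+\tfrac{k-1}2y,\quad P'=\tfrac{k-1}2x+\tfrac{k+1}2y.$$
In fixed coordinates, the hypothesis reads
$$\det(JP+Jy,Jx)=-\det(JP,JP')-\det(Jy,JP').$$
Fix $x_0\ne0$ and a nearby point $y_0$ linearly independent of $x_0$. Integrate this identity in $y$ against a smooth probability density $\chi$ supported very close to $y_0$. For $x$ near $x_0$ we get
$$\det(U(x),Jx)=W(x),\qquad U(x)=\int(JP+Jy)\chi(y)\,dy,$$
where $W$ is the integral of the right side. Taking $P$ as the variable of integration in the term containing $JP$ shows that $U$ is smooth.

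The function $W$ is smooth as well. Let $t,t'$ be the polar angles of $P,P'$. Their differentials with respect to $y$ have the distinct kernels $\mathbb RP$ and $\mathbb RP'$. So $(x,y)\mapsto(x,t,t')$ is a smooth change of variables near $(x_0,y_0)$. By homogeneity, with $e(t)=(\cos t,\sin t)$,
$$\int\det(JP,JP')\chi(y)\,dy=\iint\det\big(Je(t),Je(t')\big)\,\Psi(x,t,t')\,dt\,dt',$$
where $\Psi$ is smooth and compactly supported in $(t,t')$. This integral is smooth in $x$. The same argument applies to the independent pair $y,P'$.

Since $U(x)$ is close to $(k+1)Jx_0$, we have $\langle x,U(x)\rangle>0$. Hence the equations $\det(U(x),Jx)=W(x)$ and $\langle x,Jx\rangle=2h(x)$ form a nonsingular linear system for $Jx$. Solving it gives $\nabla h=h\,\eta_1+\eta_2$ with smooth $\eta_1,\eta_2$. By induction, $h$ is $C^\infty$ near $x_0$.

Now fix $v\ne0$, replace $a$ by $ta$, and let $t\to0$. Both vectors in (3.11) tend to $(k+1)Jv$. By homogeneity, their difference is
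$$\tfrac13t^3(k^{-2}-1)\,D^3J(v)[a,a,a]+o(t^3).$$
So $D^3J(v)[a,a,a]$ is a multiple of $Jv$ for every $a$. If $u$ spans $\ker Jv$, polarization gives $D^4h(v)[\cdot,\cdot,\cdot,u]=0$. Euler's identity for homogeneous functions gives
$$D^4h(v)[v,\cdot,\cdot,\cdot]=-D^3h(v),\qquad D^3h(v)[\cdot,\cdot,v]=0.$$
Thus $D^3h(v)[\cdot,\cdot,u]=0$ too. Since $u,v$ span $Y$, we have $D^3h=0$ on the connected set $Y\setminus\{0\}$. Hence $h$ is a quadratic form. □

**Theorem 3.7** *Let $E$ be uniformly convex and uniformly smooth, and let $\beta_n\equiv\beta\in(0,1)$. Assume (C1), (C2) and $\lambda_{n+1}/\lambda_n\to1$.*

*(a) If $E$ is a Hilbert space, the parameters are admissible.*

*(b) If $E$ is not a Hilbert space, there are step sizes $\lambda_n'\in(0,1)$ with $\lambda_n'/\lambda_n\to1$, and a Lipschitz convex function $f$ attaining its minimum, such that some run of (1.2) with $A=\partial f$ and step sizes $\lambda_n'$ converges strongly to a point that does not minimize $f$.*

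The step sizes $\lambda_n'$ again satisfy the hypotheses. So, for each fixed $\beta$, admissibility of all such parameters characterizes Hilbert spaces.

*Proof* Part (a) is Theorem 3.3(a) in case (D).

For (b), the Jordan–von Neumann theorem provides a non-Euclidean plane $Y\subset E$. Its duality map is $x\mapsto(Jx)|_Y$. Put $k=1+2\beta$. For $a,v\in Y$, let
$$\zeta_0=a-v,\quad \zeta_1=a+v,\quad \psi_0=a-kv,\quad \psi_1=a+kv,\quad g_i=J\psi_i-J\zeta_{1-i}.$$
Then $\psi_i=\zeta_i+\beta(\zeta_i-\zeta_{1-i})$. For $a=0$ we have $g_1=-g_0=(k+1)Jv$. By compactness and homogeneity, there is $\delta>0$ such that $\|a\|<\delta\|v\|$ implies
$$\langle\psi_i,g_i\rangle>0>\langle\psi_{1-i},g_i\rangle\qquad(i=0,1). \tag{3.12}$$
The restrictions of $g_1$ and $-g_0$ to $Y$ are the vectors (3.11). By Lemma 3.6, we can fix such $a,v$ with $g_0,g_1$ linearly independent. Choose $y\in E$ with $\langle y,g_0\rangle=\langle y,g_1\rangle=-2$.

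Let $i=i(n)$ be the parity of $n$. Define
$$w_n=\lambda_n\psi_i,\qquad z_0=0,\qquad z_n=\frac{w_n+\beta z_{n-1}}{1+\beta}.$$
Then the first line of (1.2) holds. The errors $e_n=\|z_n/\lambda_n-\zeta_i\|$ satisfy
$$e_n\le\Big(\frac\beta{1+\beta}+o(1)\Big)e_{n-1}+o(1),$$
so $e_n\to0$. Hence $z_n\to0$ and $Jw_n-Jz_{n+1}=\lambda_n(g_i+o(1))$ in norm. For large $n$, put
$$\lambda_n'=\frac{\langle\psi_i,Jw_n-Jz_{n+1}\rangle}{\langle\psi_i,g_i+\theta_nJw_n\rangle},\qquad \mu_n=\frac{Jw_n-Jz_{n+1}}{\lambda_n'}-\theta_nJw_n.$$
Then $\lambda_n'/\lambda_n\to1$, $\|\mu_n-g_i\|\to0$, and $\langle\psi_i,\mu_n\rangle=\langle\psi_i,g_i\rangle$ exactly.

By (3.12), we can choose $N$ such that $\lambda_n'\in(0,1)$, $\langle\psi_{1-i},\mu_n\rangle<0$ and $\langle y,\mu_n\rangle\le-1$ for $n\ge N$. Put $\lambda_n'=\lambda_n$ for $n<N$, and define
$$f(x)=\max\Big\{-1,\ \sup_{n\ge N}\langle x,\mu_n\rangle\Big\}.$$
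The set $\{\mu_n\}$ is relatively norm compact, so the convex function $f$ is Lipschitz and weakly sequentially continuous. For $n\ge N$ we have $f(w_n)=\langle w_n,\mu_n\rangle$, and therefore $\mu_n\in\partial f(w_n)$. Lemma 3.4 gives a run converging to $0$. However, $f(0)=0>-1=f(y)=\min f$. □

*Remark 2* The necessity statements are worst-case statements over maps, initial points and selections $\mu_n$. The inertia counterexamples use nondifferentiable functions. When $\beta_n\to0$ too slowly, Theorem 3.5 shows that the minimum-norm zero can be missed. We do not decide whether the iterates must then converge to some other zero.

## 4 Applications

### 4.1 Application to a convex optimization problem

**Theorem 4.1** *Let $f:E\to\mathbb R$ be continuous and convex, and suppose that it has a minimizer. Let $A=\partial f$, and assume (C1), (C2) and one of (G), (L), (D). Then every truncated run with $\kappa_n\to\infty$ converges strongly to the minimizer of least norm. If $f$ is Lipschitz, no truncation is needed.*

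*Proof* The map $\partial f$ is maximal monotone with domain $E$, and its zeros are the minimizers of $f$. Its range is bounded if $f$ is Lipschitz. Apply Theorem 3.3. □

### 4.2 Application to Hammerstein equations

Let $F:E\to E^*$ and $K:E^*\to E$ be monotone and hemicontinuous. The space $X=E\times E^*$, with norm $(\|u\|^2+\|v\|^2)^{1/2}$, is uniformly convex and uniformly smooth. Its duality map is $(J,J^{-1})$. As in [8], put $A[u,v]=[Fu-v,\ Kv+u]$.

**Theorem 4.2** *Suppose that $u+KFu=0$ has a solution. Assume either (C1), (C2) and one of (G), (D) in $X$, or the following: $E=L_p$, algorithm (1.2) is used, (C1) holds, $\lambda_{n+1}/\lambda_n\to1$, and*
$$(\lambda_n+\beta_n)^{\min\{p-1,q-1\}}=o(\theta_n).$$
*Then every truncated run in $X$ with $\kappa_n\to\infty$ converges strongly to $[u^*,Fu^*]$, where $u^*$ is the solution minimizing $\|u\|^2+\|Fu\|^2$. If $F$ and $K$ have linear growth, no truncation is needed.*

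*Proof* The map $A$ is monotone and hemicontinuous on $X$, hence maximal monotone. Its zeros are the pairs $[u,Fu]$ with $u+KFu=0$. In the first case, apply Theorem 3.3.

In the second case, put $\bar s=\min\{p-1,q-1\}$. Working componentwise, we find that Lemma 2.3 holds in $X$ with exponent $\bar s$, and that $\omega_*(t)\le Ct^{\bar s}$ in $X$. Case (L) uses the space $L_p$ only through Lemma 2.3. So the proof of Theorem 3.3 applies, with $\bar s$ and the corresponding constant in the definitions of $\tau_n$ and $\varepsilon_n$. □

## 5 Numerical illustration

The values below are computed from the formulas of Section 3.

**Example 1** Let $\lambda_n=(n+1)^{-a}$, $\theta_n=(n+1)^{-b}$ and $\beta_n=\beta_0(n+1)^{-c}$, with $a,b>0$, $c\ge0$ and $0<\beta_0<1$. By Theorem 3.5, these parameters are admissible for infinite-dimensional $L_p$, $p\ne2$, exactly when
$$a+b\le1,\qquad b<as_*,\qquad b<cs.$$
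By contrast, (1.3) requires $cs\ge4a+b$. Table 1 uses the values of $a$ and $b$ proposed in [8].

**Table 1** Decay exponents of the inertia

| $p$ | $a$ | $b$ | $c$ proposed in [8] | Exact admissible range |
|---|---|---|---|---|
| $3/2$ | $1/4$ | $1/16$ | $17/8$ | $c>1/8$ |
| $2$ | $1/2$ | $1/8$ | $17/8$ | $c\ge0$ |
| $5$ | $1/2$ | $1/20$ | $41/20$ | $c>1/20$ |

**Example 2** In Step 4 of Theorem 3.5, the number $|1/G-1|$ is the relative imbalance between two opposite subgradient steps that the extrapolations cancel. For the constant inertia $\beta=0.01$, it is about $0.104$ when $p=3/2$, exactly $0$ when $p=2$, and about $0.019$ when $p=3$. A fixed nonzero imbalance eventually outweighs the vanishing regularization.

## 6 Conclusions

For regular parameters in infinite-dimensional $L_p$ spaces, we have found exactly when algorithm (1.2) converges to the minimum-norm zero of every everywhere defined maximal monotone map with linear growth and a zero. For $p\ne2$ the inertia must satisfy $\beta_n^{\min\{1,p-1\}}=o(\theta_n)$, a condition that does not involve the step size. Among uniformly convex and uniformly smooth spaces, constant inertia is safe for all the step sizes of Theorem 3.7 only in Hilbert spaces. Extrapolating in the dual space removes this obstruction.
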